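# A Brenier Theorem for Mean-Field Control of Linear Systems with Singular Costs and Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-field control of a linear equation with additive noise of any rank, including zero. The Lagrangian is $C^2$, has quadratic growth and is uniformly convex in the control. The terminal cost of the law is any function bounded below. The running cost of the law is nonnegative and need only grow at a bounded rate under Gaussian convolution. This allows congestion, density constraints, Coulomb interaction and a prescribed terminal law.

Under a rank condition, which is automatic for constant coefficients, we prove that optimal trajectories neither branch nor merge at interior times. If the control cost is $\frac12|u|^2$ up to affine terms and the initial law has finite entropy, every optimal weak control is a feedback adapted to the initial state and the Brownian motion. For convex, lower semicontinuous costs of the law and finite value, this control exists and is unique. In particular, variational first-order mean field games and planning problems with local coupling, quadratic Hamiltonian, finite initial entropy and finite value are solved by a unique flow of maps, in every dimension. Finally, we construct a $C^\infty$ problem with deterministic initial state that has no strong optimal control, even if initial randomization is allowed.

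**MSC:** 49N80, 49Q22, 60H10, 93E20.

**Keywords:** Mean-field optimal control, Strong formulation, Pathwise uniqueness, Optimal transport, Local coupling.

## 1 Introduction

A stochastic control problem can be posed in two ways. In the strong formulation, the control is built from a given initial state and a given Brownian motion. In the weak formulation, the controller also chooses the probability space and may therefore randomize. Compactness produces weak optimal controls; see Lacker [15] for mean-field problems. The maximum principle (MP) and its connection with the dynamic programming principle (DPP) are usually stated for a strong optimal control, whose existence is assumed.

The difference matters. Wang and Zhang [23] gave problems with nonsmooth data that have no strong optimal control. Cox and Robinson [10] found an optimal volatility feedback whose closed-loop equation has no strong solution. Without noise, the same difference separates Kantorovich's transport problem from Monge's. There, Brenier's theorem [3] says that an absolutely continuous initial law is moved by a unique optimal map.

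We prove a theorem of this kind for the system
$$dX_t=(A_tX_t+G_tu_t)\,dt+\sigma_t\,dB_t,\qquad X_0=\xi\sim\mu_0,\tag{1.1}$$
with cost
$$J(u)=\mathbb E\int_0^TL(t,X_t,u_t)\,dt+\int_0^TF(t,\mathbb P_{X_t})\,dt+H(\mathbb P_{X_T}).\tag{1.2}$$
No relation between $G$ and $\sigma$ is assumed. The functions $F$ and $H$ may be discontinuous and may take the value $+\infty$.

Our starting point is the work of Cui, Nie and Wang [12]. For smooth data, a smooth value function $v$ and a scalar state, their Theorem 4.2 compares the second-order adjoint process with $v$ through the inequality $P\le-\partial_x\partial_\mu v$. They multiply a perturbation of the state by an independent random sign, which removes every term involving two derivatives in the measure. This suggests that a second-order inequality should survive when those derivatives do not exist, provided the cost responds well to independent centered perturbations. We prove such an inequality and show that it excludes randomization. Our dynamics are less general than those of [12], while our costs of the law are much more general.

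Several cases of the question are understood. For $F=0$ and a prescribed terminal law, they include noiseless linear systems [3, 14], Schrödinger bridges [17] and Gaussian marginals [9]. For regularizing couplings and quadratic Hamiltonians, Cardaliaguet and Souganidis [7] obtain uniqueness of optimal trajectories from the semiconcavity of an individual value function. That regularity is not available for local couplings or density constraints. There the variational theory [4, 5, 19] provides weak solutions of the optimality system and, in the first-order case, a probability measure on optimal paths. A flow of maps is known when the solution is classical [18] and in one-dimensional settings [6]. We are not aware of a general result in higher dimension.

The contributions are as follows. All are proved under Assumptions 2.3 and 2.4.

- First, for every initial law, optimal trajectories driven by the same noise neither branch nor merge in $(0,T)$ (Theorem 4.1). Translations of a minimizer were used by Prosinski and Santambrogio [20] and by Graber and Mészáros [13] to obtain Sobolev estimates. The usual passage from such estimates to uniqueness [8, 11] relies on maximal functions. Our estimate is weighted by a law that may vanish or be singular, so we use the overlap of two Gaussian measures instead.

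- Second, if $\partial^2_{uu}L=I$ and $\mu_0$ has finite entropy, there is no branching at time zero either, and every optimal control is a strong feedback (Theorem 4.2). The proof uses the heat-flow regularization of Lavenant [16] and of Baradat and Monsaingeon [2]. We retain the defect in Jensen's inequality and show that it bounds the probability of branching. For general $L$, the same conclusion holds under a one-sided condition on the value function.

- Third, under either of these conditions, convex lower semicontinuous costs with finite value have a unique optimal control, and all minimizing sequences converge to it in $L^2$ (Theorem 4.3). Examples 4.5 and 4.6 apply this to local mean field games and to transport with degenerate noise.

- Finally, a condition at time zero is needed. Theorem 4.8 gives a smooth problem, started from a point, whose optimal controls require randomness contained neither in the initial $\sigma$-field nor in the Brownian motion. The mechanism is Tsirelson's [22].

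Section 2 states the problem. Section 3 proves the second-order inequalities. Section 4 contains the main theorems and the examples.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment, and let $W_1,W_2$ be the Wasserstein distances. We write $\gamma_\Sigma$ for the centered Gaussian law with covariance $\Sigma\ge0$. The letter $C$ denotes a constant that may change from line to line.

Set $\operatorname{Ent}(\mu)=\int m\log m\,dx$ if $\mu=m\,dx$, and $\operatorname{Ent}(\mu)=+\infty$ otherwise. On $\mathcal P_2$, the entropy is greater than $-\infty$, is $W_2$-lower semicontinuous, and does not increase under Gaussian convolution. We use two known results.

**Lemma 2.1** (Superposition principle, [21, Theorem 2.5]). *Let $\sigma_t$ be bounded and deterministic. Let $(\nu_t)_{t\in[0,T]}$ be a weakly continuous curve of probability measures, and let $b$ be a Borel field with $\int_0^T\!\int|b|\,d\nu_t\,dt<\infty$. Suppose that*
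$$\partial_t\nu+\operatorname{div}(b\nu)=\tfrac12\operatorname{div}(\sigma\sigma^\top\nabla\nu)\tag{2.1}$$
*in distributions. Then $dX_t=b(t,X_t)dt+\sigma_tdB_t$ has a weak solution with $\mathbb P_{X_t}=\nu_t$ for all $t$.*

**Lemma 2.2** (Chain rule, [1, Sections 8.3, 10.1 and 10.4]). *Let $(m_t)_{t\in[0,s]}$ be a weakly continuous curve of densities in $\mathcal P_2$ with finite entropy. Suppose that $\partial_tm+\operatorname{div}(Vm)=0$ and*
$$\int_0^s\!\!\int\big(|V|^2+|\nabla\log m|^2\big)m\,dx\,dt<\infty.$$
*Then*
$$\operatorname{Ent}(m_s)-\operatorname{Ent}(m_0)=\int_0^s\!\!\int V\cdot\nabla\log m\;m\,dx\,dt.$$

### 2.2 Problem Statement

The matrices $A,G,\sigma$ are deterministic $C^1$ functions on $[0,T]$, and $\mu_0\in\mathcal P_2$.

A *weak control* consists of a filtered probability space, a Brownian motion $B$ for its filtration, an $\mathcal F_0$-measurable $\xi\sim\mu_0$, and a progressively measurable $\mathbb R^l$-valued process $u$ with $\mathbb E\int_0^T|u_t|^2dt<\infty$. It is *strong* if $u$ agrees $dt\otimes d\mathbb P$-a.e. with a process that is progressively measurable for the augmented filtration generated by $(\xi,B)$.

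Let $\dot\Psi=A\Psi$ with $\Psi_0=I$, and define
$$\Gamma_{s,t}=\int_s^t(\Psi_\tau^{-1}G_\tau)(\Psi_\tau^{-1}G_\tau)^\top d\tau.$$

**Assumption 2.3.** There is a subspace $\mathcal R\subset\mathbb R^d$ such that $\Gamma_{0,t}$ and $\Gamma_{t,T}$ both have range $\mathcal R$ for every $t\in(0,T)$.

This always holds for constant $A,G$, with $\mathcal R$ the reachable subspace. Controllability is not required. We write $\Pi$ for the orthogonal projection onto $\mathcal R$, and we take inverses of these Gramians on $\mathcal R$.

**Assumption 2.4.**

(i) $L$ is Borel and is $C^2$ in $(x,u)$. For some $\lambda>0$, we have $\lambda I\le\partial^2_{uu}L\le CI$ and
$$|L|+|\partial_xL|+|\partial^2_{xx}L|\le C(1+|u|^2),\qquad |\partial_uL|+|\partial^2_{xu}L|\le C(1+|u|).$$

(ii) $F:[0,T]\times\mathcal P_2\to[0,\infty]$ is Borel, and for all $t$, $\mu$ and $\Sigma\ge0$,
$$1+F(t,\mu*\gamma_\Sigma)\le e^{C\operatorname{tr}\Sigma}\big(1+F(t,\mu)\big).\tag{2.2}$$

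(iii) $H:\mathcal P_2\to(-\infty,\infty]$ is bounded below.

**Remark 2.5.** By Jensen's inequality, (2.2) holds with $C=0$ for every nonnegative, lower semicontinuous, translation-invariant functional that is convex under mixtures. Examples are:

- $\int\Phi(m)\,dx$, with $\Phi\ge0$ convex, lower semicontinuous and superlinear;
- the constraint $m\le\bar m$;
- the Fisher information;
- $\iint|x-y|^{-a}\mu(dx)\mu(dy)$, for $0<a<d$.

Condition (2.2) also holds for $W_2^2(\cdot,\nu)$, and for $\int f(t,x,\mu)\mu(dx)$ when $f\ge0$ has bounded first and second derivatives as in [12]. It is preserved by finite sums and minima. Nonlinear drifts $G_t\beta(t,x)$, with $\beta$ bounded in $C^2_x$, are covered by taking $L=\frac12|u-\beta|^2$.

**Problem $(\mathbf M_{\mu_0})$.** Minimize (1.2) over weak controls, subject to (1.1).

We denote the infimum by $v(\mu_0)$ and call a control *optimal* if $J(u)=v(\mu_0)<\infty$.

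Replacing $X_t$ by $\Psi_t^{-1}X_t$ preserves the assumptions, so **in the proofs we take $A=0$**. Then $G_t$ has range in $\mathcal R$. After adding constants, we may also suppose that $L,H\ge0$. Note that $|u|^2\le C(1+L)$.

## 3 Second-Order Inequalities for Mean-Field Optimal Control Problems

Assumptions 2.3 and 2.4 are in force throughout this section.

### 3.1 Markovian Projection

**Lemma 3.1.** *Let $(X,u)$ be a weak control with finite cost, and let $\alpha$ be Borel with $\alpha(t,X_t)=\mathbb E[u_t\mid X_t]$ for a.e. $t$. Then*
$$\frac\lambda2\,\mathbb E\int_0^T|u_t-\alpha(t,X_t)|^2dt\le J(u)-v(\mathbb P_{X_0}).$$
*In particular, an optimal control satisfies $u_t=\alpha(t,X_t)$, $dt\otimes d\mathbb P$-a.e.*

*Proof.* By Itô's formula, the marginals of $X$ solve (2.1) with $b=G\alpha$. Lemma 2.1 gives a weak control with feedback $\alpha$ and the same marginals. Its costs $F$ and $H$ are unchanged. Moreover,
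$$L(t,x,u)\ge L(t,x,\alpha)+\partial_uL(t,x,\alpha)\cdot(u-\alpha)+\tfrac\lambda2|u-\alpha|^2.$$
Along $(X_t,u_t)$, the middle term has mean zero. Integration gives the result. ∎

### 3.2 Independent Perturbations of the State

**Lemma 3.2.** *Let $(X,u)$ be a weak control, and put $c_t=\mathbb EL(t,X_t,u_t)+F(t,\mathbb P_{X_t})$. Let $(\eta,\theta)$ be a centered Gaussian vector, independent of $(X_t,u_t)$, with $\mathbb E(|\eta|^2+|\theta|^2)\le\delta\le1$. Then*
$$\mathbb EL(t,X_t+\eta,u_t+\theta)+F(t,\mathbb P_{X_t+\eta})\le c_t+C\delta(1+c_t).$$

*Proof.* We may assume $c_t<\infty$. The first-order terms in the Taylor expansion of $L$ have mean zero. The remainder is at most
$$C\big[(1+|u_t|^2+|\theta|^2)|\eta|^2+|\theta|^2\big],$$
whose mean is at most $C\delta(1+c_t)$. For $F$, apply (2.2). ∎

For the rest of Sections 3.2 and 3.3, $(X,u)$ is optimal and $\mu_t=\mathbb P_{X_t}$.

**Proposition 3.3.** *Fix $0\le t_1<t_2<T$, and let $\zeta\sim\gamma_\Pi$ be independent of the control. For all small $r>0$, there is a Borel function $\alpha_r$ such that*
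$$\mathbb E\int_{t_1}^{t_2}|u_t-\alpha_r(t,X_t+r\zeta)|^2dt\le Cr^2+C\,\mathbf 1_{\{t_1=0\}}\big(v(\mu_0)-v(\mu_0*\gamma_{r^2\Pi})\big)^+,\tag{3.1}$$
*where $C$ does not depend on $r$.*

*Proof.* Adjoin $\zeta$ to $\mathcal F_0$, and set
$$(\eta_t,\theta_t)=\begin{cases}\big(\Gamma_{0,t}\Gamma_{0,t_1}^{-1}\zeta,\ G_t^\top\Gamma_{0,t_1}^{-1}\zeta\big),&t<t_1,\\ (\zeta,0),&t_1\le t\le t_2,\\ \big(\Gamma_{t,T}\Gamma_{t_2,T}^{-1}\zeta,\ -G_t^\top\Gamma_{t_2,T}^{-1}\zeta\big),&t>t_2.\end{cases}$$
Then $\dot\eta=G\theta$ and $\eta_T=0$. Hence $(X+r\eta,u+r\theta)$ is a weak control with terminal law $\mu_T$. Its initial law is $\mu_0$ if $t_1>0$, and $\mu_0*\gamma_{r^2\Pi}$ if $t_1=0$. By Lemma 3.2, its cost is at most $J(u)+Cr^2(1+J(u))$. Apply Lemma 3.1 to this control, and restrict the integral to $[t_1,t_2]$. ∎

**Remark 3.4.** The following formal computation explains the link with [12] and is not used below. Take $G=I$, $L=\frac12|u|^2$, smooth costs and a smooth value function. Then $\alpha=-\partial_\mu v$, and the difference between the two sides of [12, Theorem 4.2] satisfies
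$$\mathbb E\operatorname{tr}\big(-\partial_x\partial_\mu v(0,\mu_0;\xi)-P_0\big)=\mathbb E\int_0^T|\partial_x\alpha(t,X_t)|^2dt.$$
Inequality (3.1) with $t_1=0$ is a finite-difference version of this identity. It needs neither an adjoint process nor a derivative of $v$.

### 3.3 An Entropy Inequality at the Initial Time

The constant in (3.1) blows up as $t_1\downarrow0$. For a quadratic control cost, there is a better estimate near time zero.

**Proposition 3.5.** *Suppose that $\partial^2_{uu}L\equiv I$ and $\operatorname{Ent}(\mu_0)<\infty$. Let $0<s\le T/2$. For $t\le s$, let $\eta_t\sim\gamma_{\Gamma_{0,t}}$ be independent of the control. For all small $r>0$, there is a Borel function $\alpha_r$ such that*
$$\frac1{r^2}\,\mathbb E\int_0^s|u_t-\alpha_r(t,X_t+r\eta_t)|^2dt\le\operatorname{Ent}(\mu_0)-\operatorname{Ent}(\mu_s*\gamma_{r^2\Gamma_{0,s}})+Cs,\tag{3.2}$$
*where $C$ depends on neither $r$ nor $s$.*

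*Proof.* Let $\widetilde B$ be an independent $l$-dimensional Brownian motion. Put $\eta_t=\int_0^{t\wedge s}G\,d\widetilde B$ for $t\le T/2$, and $\eta_t=\Gamma_{t,T}\Gamma_{T/2,T}^{-1}\eta_s$ for $t\ge T/2$. On $[s,T]$ we have $\dot\eta=G\theta$, where
$$\theta_t=-\mathbf 1_{\{t>T/2\}}G_t^\top\Gamma_{T/2,T}^{-1}\eta_s.$$
For all $t$, $\mathbb E(|\eta_t|^2+|\theta_t|^2)\le Cs$. Define
$$Y=X+r\eta,\qquad\nu_t=\mathbb P_{Y_t},\qquad\alpha_r(t,Y_t)=\mathbb E[u_t\mid Y_t].$$
Then $\nu_0=\mu_0$ and $\nu_T=\mu_T$. The process $Y$ is not admissible, because it has extra noise on $[0,s]$. We replace that noise by a drift.

*Step 1: regularization.* Let $Y_t^\varepsilon=Y_t+\sqrt\varepsilon\,\zeta$, with $\zeta\sim\gamma_I$ independent. Let $m^\varepsilon_t$ be its density. For $t\le s$, set
$$g^\varepsilon=\nabla\log m^\varepsilon,\qquad \alpha^\varepsilon(t,Y_t^\varepsilon)=\mathbb E[u_t\mid Y_t^\varepsilon],\qquad w^\varepsilon=\alpha^\varepsilon-\tfrac{r^2}2G^\top g^\varepsilon.$$
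We have $\int|g^\varepsilon|^2m_t^\varepsilon\,dx\le d/\varepsilon$. By Itô's formula, $m^\varepsilon$ solves the continuity equation with velocity $V=Gw^\varepsilon-\frac12\sigma\sigma^\top g^\varepsilon$. Pointwise,
$$|\alpha^\varepsilon|^2\ge|w^\varepsilon|^2+r^2\,Gw^\varepsilon\cdot g^\varepsilon\ge|w^\varepsilon|^2+r^2\,V\cdot g^\varepsilon.$$
We integrate this inequality and apply Lemma 2.2. Since $\alpha^\varepsilon(t,Y^\varepsilon_t)$ is a conditional expectation of $\alpha_r(t,Y_t)$, and $\operatorname{Ent}(m_0^\varepsilon)\le\operatorname{Ent}(\mu_0)$, lower semicontinuity of the entropy gives
$$\limsup_{\varepsilon\downarrow0}\int_0^s\!\!\int|w^\varepsilon|^2m^\varepsilon\,dx\,dt\le R:=\mathbb E\int_0^s|\alpha_r(t,Y_t)|^2dt+r^2\big(\operatorname{Ent}(\mu_0)-\operatorname{Ent}(\nu_s)\big).\tag{3.3}$$

*Step 2: passage to the limit.* Let $\phi(t,x)\in\mathbb R^l$ be bounded and Borel, and $C^1$ in $x$ with bounded gradient. Integration by parts gives
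$$\int_0^s\!\!\int w^\varepsilon\cdot\phi\;m^\varepsilon\,dx\,dt=\mathbb E\int_0^s\Big[u_t\cdot\phi+\tfrac{r^2}2\operatorname{div}(G\phi)\Big](t,Y_t^\varepsilon)\,dt.$$
As $\varepsilon\downarrow0$, the right side converges to the same expression with $Y$ in place of $Y^\varepsilon$. By (3.3), this limit is at most $\sqrt R\,\|\phi\|_{L^2(\nu_tdt)}$ in absolute value. The Riesz representation theorem therefore provides a field $w$ with $\int_0^s\!\int|w|^2d\nu_t\,dt\le R$ and
$$\int_0^s\!\!\int w\cdot\phi\,d\nu_t\,dt=\mathbb E\int_0^s\Big[u_t\cdot\phi+\tfrac{r^2}2\operatorname{div}(G\phi)\Big](t,Y_t)\,dt\tag{3.4}$$
for all such $\phi$.

*Step 3: comparison of costs.* For $t>s$, put $w(t,Y_t)=\mathbb E[u_t+r\theta_t\mid Y_t]$. Apply Itô's formula to a test function $\psi(t,Y_t)$, and use (3.4) with $\phi=G^\top\nabla\psi$. This shows that $\nu$ solves (2.1) on $[0,T]$ with $b=Gw$. Lemma 2.1 gives a weak control with feedback $w$ and marginals $\nu_t$.

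Its terminal cost is $H(\mu_T)$. On $[s,T]$, Jensen's inequality and Lemma 3.2 show that its running cost exceeds that of $u$ by at most $Cr^2s$. By (2.2), the same bound holds for the contribution of $F$ on $[0,s]$.

Write $L=\frac12|u|^2+\ell_1(t,x)\cdot u+\ell_0(t,x)$. The functions $\ell_0,\ell_1$ are bounded in $C^2_x$. Using (3.4) with $\phi=\ell_1$, and then a Taylor expansion in the centered variable $r\eta_t$, we obtain
$$\int_0^s\!\!\int(\ell_1\cdot w+\ell_0)\,d\nu_t\,dt\le\mathbb E\int_0^s\big(\ell_1(t,X_t)\cdot u_t+\ell_0(t,X_t)\big)dt+Cr^2s.$$
Optimality of $u$ now yields $\mathbb E\int_0^s|u_t|^2dt\le R+Cr^2s$. This is (3.2), because
$$\mathbb E|u_t|^2-\mathbb E|\alpha_r(t,Y_t)|^2=\mathbb E|u_t-\alpha_r(t,Y_t)|^2.\qquad∎$$

### 3.4 Gaussian Overlap

**Lemma 3.6.** *Suppose that $x-x'=\Sigma^{1/2}z$ with $|z|\le1$. For every Borel function $g:\mathbb R^d\to\mathbb R^l$ and all $a,a'\in\mathbb R^l$,*
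$$|a-a'|^2\le4\int\big(|a-g(x+y)|^2+|a'-g(x'+y)|^2\big)\gamma_\Sigma(dy).$$

*Proof.* The minimum of the two Gaussian measures with covariance $\Sigma$ and means $x,x'$ has mass at least $\mathbb P(|N|\ge\frac12)>\frac12$, where $N$ is standard normal. Integrate $\frac12|a-a'|^2\le|a-g|^2+|a'-g|^2$ against this minimum. ∎

## 4 The Connection between Weak and Strong Optimal Controls

Fix an optimal control with marginals $\mu_t$, and let $\alpha$ be its feedback from Lemma 3.1. The closed-loop equation is
$$dX_t=\big(A_tX_t+G_t\alpha(t,X_t)\big)dt+\sigma_t\,dB_t.\tag{4.1}$$
We call a continuous process a *regular solution* if it satisfies the integral form of (4.1) and $\mathbb P_{X_t}\le M\mu_t$ for some constant $M$ and all $t$. It need not be adapted. The optimal state is a regular solution with $M=1$.

**Theorem 4.1.** *Let Assumptions 2.3 and 2.4 hold, and let $\mu_0\in\mathcal P_2$ be arbitrary. Let $X,X'$ be regular solutions driven by the same Brownian motion. Almost surely, either $X\equiv X'$, or $X_t\ne X_t'$ for every $t\in(0,T)$. Consequently, for each $t\in(0,T)$, the whole optimal path is a measurable function of $(X_t,B)$.*

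*Proof.* Put $\Delta=X-X'$ and $a_t=\alpha(t,X_t)-\alpha(t,X'_t)$. Then $\Delta$ is absolutely continuous and $\dot\Delta=Ga\in\mathcal R$. Fix $0<t_1<t_2<T$, and set
$$I_r=\frac1{r^2}\int_{t_1}^{t_2}|a_t|^2\,\mathbf 1_{\{\Delta_t\in\mathcal R,\ |\Delta_t|\le r\}}\,dt.$$
With $\alpha_r$ from Proposition 3.3, let
$$e_r(t,x)=\int|\alpha(t,x)-\alpha_r(t,x+y)|^2\gamma_{r^2\Pi}(dy).$$
Lemma 3.6, the domination of the marginals and (3.1) give
$$\mathbb EI_r\le\frac4{r^2}\,\mathbb E\int_{t_1}^{t_2}\big(e_r(t,X_t)+e_r(t,X'_t)\big)dt\le CM.\tag{4.2}$$

Consider a sample for which $\Delta$ vanishes somewhere, but not everywhere, in $[t_1,t_2]$. Then $\Delta_t\in\mathcal R$ for all $t$. Moreover, some zero $\tau$ of $\Delta$ is an endpoint of an open subinterval of $[t_1,t_2]$ on which $\Delta\ne0$. For small $r$, let $\tau_r$ be the point of that subinterval closest to $\tau$ at which $|\Delta|=r$. Then $\tau_r\to\tau$, and $|\Delta|\le r$ between $\tau$ and $\tau_r$. By the Cauchy–Schwarz inequality,
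$$r^2=|\Delta_{\tau_r}-\Delta_\tau|^2\le\|G\|_\infty^2\,|\tau_r-\tau|\;r^2I_r.$$
Hence $I_r\to\infty$ for such a sample. By (4.2) and Fatou's lemma, these samples form a null set. Letting $t_1\downarrow0$ and $t_2\uparrow T$ along sequences proves the first assertion.

For the second, take two copies of the optimal path that are conditionally independent given $(X_t,B)$. They are regular solutions that agree at time $t$, so they coincide. Their conditional law is therefore a Dirac mass. ∎

The next result is the main theorem.

**Theorem 4.2.** *Let Assumptions 2.3 and 2.4 hold, with $v(\mu_0)<\infty$. Suppose that one of the following conditions is satisfied:*

*(a) $\partial^2_{uu}L\equiv I$ and $\operatorname{Ent}(\mu_0)<\infty$;*

*(b) $\displaystyle\liminf_{h\downarrow0}\frac{v(\mu_0)-v(\mu_0*\gamma_{h\Pi})}h<\infty$.*

*Then every optimal weak control is a strong feedback control. Moreover, two regular solutions of its closed-loop equation, driven by the same Brownian motion, coincide a.s. on the event $\{X_0=X_0'\}$.*

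*Proof.* We first prove the last assertion, keeping the notation $\Delta,a$.

Under (b), Proposition 3.3 gives (4.2) with $t_1=0$ along a sequence $r\downarrow0$. The preceding proof then applies on $[0,t_2]$ for every $t_2<T$.

Assume (a). Let $\Omega_0=\{X_0=X'_0\}$ and $\mathcal E_t=\int_0^t|a_\tau|^2d\tau$. On $\Omega_0$ we have $\Delta_t=\int_0^tGa\,d\tau$. Thus, for every $y\in\mathbb R^d$,
$$|y\cdot\Delta_t|\le|\Gamma_{0,t}^{1/2}y|\,\mathcal E_t^{1/2}.$$
Equivalently, $\Delta_t=\Gamma_{0,t}^{1/2}z$ for some $z$ with $|z|^2\le\mathcal E_t$. Lemma 3.6 therefore applies with $\Sigma=r^2\Gamma_{0,t}$ as long as $\mathcal E_t\le r^2$. We also have
$$\int_0^s|a_t|^2\mathbf 1_{\{\mathcal E_t\le r^2\}}dt=\mathcal E_s\wedge r^2.$$
Arguing as in (4.2), now with Proposition 3.5, we find for $0<s\le T/2$ that
$$\mathbb E\Big[\mathbf 1_{\Omega_0}\Big(\frac{\mathcal E_s}{r^2}\wedge1\Big)\Big]\le8M\Big(\operatorname{Ent}(\mu_0)-\operatorname{Ent}(\mu_s*\gamma_{r^2\Gamma_{0,s}})+Cs\Big).$$
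As $r\downarrow0$, the left side tends to $\mathbb P(\Omega_0,\ \mathcal E_s>0)$. On $\Omega_0\cap\{\mathcal E_s=0\}$ the solutions agree at time $s$, so they coincide by Theorem 4.1. Lower semicontinuity of the entropy gives
$$\mathbb P(\Omega_0,\ X\not\equiv X')\le8M\big(\operatorname{Ent}(\mu_0)-\operatorname{Ent}(\mu_s)+Cs\big).\tag{4.3}$$
Since $\mu_s\to\mu_0$ in $W_2$, we have $\liminf_{s\downarrow0}\operatorname{Ent}(\mu_s)\ge\operatorname{Ent}(\mu_0)$. The left side of (4.3) does not depend on $s$, so it is zero.

We conclude by the argument of Yamada and Watanabe [24]. Two copies of the optimal state that are conditionally independent given $(\xi,B)$ must coincide. Hence $X$ is a measurable function of $(\xi,B)$. The variable $(X_t,\xi,B_{\cdot\wedge t})$ is independent of the increments of $B$ after $t$, so
$$X_t=\mathbb E[X_t\mid\xi,B]=\mathbb E[X_t\mid\xi,B_{\cdot\wedge t}].$$
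Thus $u_t=\alpha(t,X_t)$ is strong. ∎

**Theorem 4.3.** *Let Assumptions 2.3 and 2.4 hold. Suppose that $F(t,\cdot)$ and $H$ are $W_1$-lower semicontinuous and that $v(\mu_0)<\infty$.*

*(i) An optimal weak control exists.*

*(ii) Under (a) or (b) of Theorem 4.2, a strong optimal control exists for every given pair $(\xi,B)$.*

*(iii) If, in addition, $F(t,\cdot)$ and $H$ are convex under mixtures, this is the only optimal control driven by $(\xi,B)$. Every minimizing sequence driven by $(\xi,B)$ converges to it in $L^2(dt\otimes d\mathbb P)$.*

*Proof.* (i) A minimizing sequence $u^n$ is bounded in $L^2$, so the laws of $U^n=\int_0^\cdot u^n_t\,dt$ are tight in the space of continuous paths. By Skorokhod's theorem, we may assume along a subsequence that $(\xi^n,B^n,U^n)\to(\xi,B,U)$ a.s. Then $u^n\to u:=\dot U$ weakly in $L^2$, and $B$ is a Brownian motion for the filtration of $(\xi,B,U)$. Thus $u$ is a weak control.

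After integration by parts, the state is a continuous function of $(\xi,B,U)$. Hence $X^n\to X$ a.s., and $X^n_t\to X_t$ in $L^1$. We have
$$L(t,X^n_t,u^n_t)\ge L(t,X^n_t,u_t)+\partial_uL(t,X^n_t,u_t)\cdot(u^n_t-u_t)+\tfrac\lambda2|u^n_t-u_t|^2.$$
By dominated convergence, $L(t,X^n_t,u_t)$ converges in $L^1$ and $\partial_uL(t,X^n_t,u_t)$ converges in $L^2$. Using Fatou's lemma and lower semicontinuity for $F$ and $H$, we obtain
$$v(\mu_0)\ge J(u)+\tfrac\lambda2\limsup_n\|u^n-u\|_{L^2}^2.\tag{4.4}$$
So $u$ is optimal.

(ii) By Theorem 4.2, $u$ is a nonanticipative function of $(\xi,B)$. The same function is optimal for any other such pair.

(iii) Given two optimal controls driven by $(\xi,B)$, select one of them with an independent fair coin. By convexity, the resulting control is optimal, hence strong. It therefore does not depend on the coin, and the two controls agree.

Call the optimal control $u^*$. For a minimizing sequence driven by $(\xi,B)$, the proof of (i) shows that $(\xi,B,U^n)\to(\xi,B,U^*)$ in law. The variable $U^*$ is a limit in probability of continuous functions of $(\xi,B)$, so $U^n\to U^*$ in probability. Repeating the derivation of (4.4) on the given space yields convergence in $L^2$. ∎

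**Remark 4.4.** Condition (b) holds in the following two situations.

(1) Suppose that $v(\mu)<\infty$. The construction in Proposition 3.3, applied to arbitrary controls, gives $1+v(\nu*\gamma_{h\Pi})\le(1+Ch)(1+v(\nu))$ for all $\nu$ and small $h$. Thus $s\mapsto e^{-Cs}\big(1+v(\mu*\gamma_{s\Pi})\big)$ is nonincreasing, hence differentiable a.e. So (b) holds at $\mu_0=\mu*\gamma_{s\Pi}$ for a.e. $s>0$.

(2) Suppose that $A=0$, $G=I$, $\sigma=0$, and that $L,F$ do not depend on time. Let $\mu_0=m_0\,dx$ satisfy $\sqrt{m_0}\in H^1$, $F(\mu_0)<\infty$ and $v(\mu_0)<\infty$. Take an $h$-optimal feedback from $\mu_0*\gamma_{hI}$. By (1), its $L^2$ norm is bounded as $h\downarrow0$.

Starting from $\mu_0$, follow $\nu_t=\mu_0*\gamma_{tI}$ on $[0,h]$, with velocity $-\frac12\nabla\log\nu_t$. This costs at most $Ch$, by (2.2) and because convolution decreases the Fisher information. Then follow the chosen feedback at speed $T/(T-h)$, which increases its cost by at most $Ch$. Lemma 2.1 gives $v(\mu_0)\le v(\mu_0*\gamma_{hI})+Ch$, which implies (b).

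**Example 4.5** (First-order mean field games and planning). Let $A=0$, $G=I$ and $\sigma=0$. Let $\Phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and superlinear, with $\Phi(0)=0$. Weak controls correspond to probability measures $Q$ on paths with initial marginal $m_0$. Writing $m_t$ for their marginals, the problem is to minimize
$$\int\!\!\int_0^T\tfrac12|\dot\omega_t|^2dt\,Q(d\omega)+\int_0^T\!\!\int\Phi(m_t(x))\,dx\,dt+H(m_T).$$
This is the variational form of the system
$$-\partial_t\varphi+\tfrac12|\nabla\varphi|^2=\Phi'(m),\qquad\partial_tm-\operatorname{div}(m\nabla\varphi)=0.$$
A density constraint corresponds to $\Phi=+\infty$ above a threshold. The planning problem corresponds to $H=0$ at one prescribed law and $H=+\infty$ elsewhere.

Suppose that $H$ is convex, bounded below and $W_1$-lower semicontinuous, that the infimum is finite, and that $m_0\in\mathcal P_2$ has finite entropy. By Theorem 4.3, **there is exactly one minimizer $Q$, and $m_0$-a.e. point $x$ is sent along a single path $\omega^x$.** By Theorem 4.1, the map $x\mapsto\omega^x_t$ is injective on a set of full measure for each $t<T$. No smoothness or positivity of the density is needed.

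By Remark 4.4(2), the same conclusion holds for any time-independent Lagrangian satisfying Assumption 2.4(i), provided $\sqrt{m_0}\in H^1$ and $\int\Phi(m_0)\,dx<\infty$.

**Example 4.6** (Transport with degenerate noise). Let $A,G,\sigma$ be arbitrary constant matrices. Minimize $\mathbb E\int_0^T\frac12|u_t|^2dt$ with prescribed initial and terminal laws in $\mathcal P_2$, and assume that the value is finite. If $\mu_0$ has a density $m_0$, the optimal control is unique and strong. Finite entropy is not needed here.

Indeed, condition an optimal control on $\{n\le m_0(\xi)<n+1\}$, whenever this event has positive probability. The conditioned control is optimal between its own marginals, since otherwise replacing it would lower the total cost. Its initial density is bounded, so Theorem 4.2(a) applies. The original control is therefore strong, and uniqueness follows as in Theorem 4.3(iii).

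**Example 4.7** (Convexity cannot replace (2.2)). Take $d=1$, $T=3$, $dX=u\,dt$, $L=\frac12u^2$ and $F(\mu)=\int|x|\,\mu(dx)$. Prescribe the uniform law on $[0,1]$ at both endpoints. The optimal path from $x$ to $y$ is
$$\omega_t=\tfrac12\big(\sqrt{2x}-t\big)_+^2+\tfrac12\big(t-3+\sqrt{2y}\big)_+^2,$$
because it satisfies the Euler–Lagrange inclusion $\ddot\omega\in\partial|\cdot|(\omega)$ of this convex problem. Its cost is a function of $x$ plus a function of $y$. Hence every coupling of the endpoints is optimal, and all trajectories meet at time $3/2$.

When $\mu_0$ is a Dirac mass, randomization at time zero may clearly be necessary. The formulation of [12] provides it through a $\sigma$-field $\mathcal G$ independent of $B$. Theorem 4.1 shows that no further randomization is used after any positive time. One might therefore expect $\mathcal G$ to suffice. It does not.

**Theorem 4.8.** *There is a problem satisfying Assumptions 2.3 and 2.4, with $d=5$, $T=1$, $\xi=0$, $A=0$, $F=0$ and $H(\mu)=\int h\,d\mu$, with the following properties. The functions $G,\sigma,L,h$ are $C^\infty$, and $L$ is a quadratic form in $u$. An optimal weak control exists. For every $\sigma$-field $\mathcal G$ independent of $B$, no control adapted to $\mathcal G\vee\mathcal F^B_t$ is optimal.*

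*Proof. Step 1: the coefficients.* The state is $(y,Z)\in\mathbb R\times\mathbb C^2$, the control lies in $\mathbb C^2$, and $B$ is scalar. For $k\ge1$, put
$$t_k=2^{1-k},\qquad\omega_k=2^{(k+1)^2},\qquad\varepsilon_k=e^{-\omega_k/2},$$
and let $\varepsilon_0=0$. Let $e_k$ be the first basis vector of $\mathbb C^2$ for odd $k$, and the second for even $k$. Write $\Pi_k=e_ke_k^*$, and define
$$O_k(y)=e^{i\omega_ky}e_ke_{k+1}^*+e^{-i\omega_ky}e_{k+1}e_k^*,$$
$$N_k=I+\tfrac12O_k,\qquad S_1=I,\qquad S_{k+1}=I+\tfrac12\varepsilon_kO_k,$$
$$\Lambda_k=\varepsilon_k^2\Pi_k+\varepsilon_k\Pi_{k+1},\qquad D_k=\Lambda_1\cdots\Lambda_{k-1},\qquad K_k=S_k^{-1}-\Lambda_kN_k^{-1}\Lambda_k,$$
with $D_1=I$. Each $K_k$ is Hermitian and satisfies $\|K_k-I\|\le\frac12$.

Let $\chi_k$ and $\tilde\chi_k$ be rescalings of one smooth bump function, with unit $L^2$ norm, that are positive exactly on the open first and second halves of $[t_{k+1},t_k]$, respectively. Let $\psi_k$ be rescalings of one smooth $[0,1]$-valued cutoff, with disjoint supports, such that $\psi_k=1$ on that second half. Set
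$$dy_t=\sum_k\omega_k^{-1/2}\chi_k(t)\,dB_t,\qquad dZ_t=\sum_k\tilde\chi_k(t)D_ku_t\,dt,$$
$$L(t,y,u)=\langle K(t,y)^{-1}u,u\rangle,\qquad K(t,y)=I+\sum_k\psi_k(t)\big(K_k(y)-I\big).$$
The quantities $\omega_k^{-1/2}$, $\|D_k\|$ and $\|\partial_y^j(K_k-I)\|_\infty$ decay faster than every power of $t_k$. Hence all coefficients are smooth up to $t=0$. The assumptions hold with $\mathcal R=\{0\}\times\mathbb C^2$.

Finally, choose $h\in C_c^\infty(\mathbb C^2)$ such that $h(z)\ge-|z|^2$, with equality for $\frac12\le|z|\le\frac32$, and $h(0)>0$. In this proof we do not add a constant to $h$.

*Step 2: completion of squares.* For any weak control, put $W_k=D_k^{-1}Z_{t_k}$ and $U_k=\int\tilde\chi_ku\,dt$. Then $W_k=\Lambda_kW_{k+1}+U_k$. From now on, every matrix with index $k$ is evaluated at $y_{t_k}$, which is the value of $y$ throughout the second half of $[t_{k+1},t_k]$. By the Cauchy–Schwarz inequality,
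$$\int_{t_{k+1}}^{t_k}L\,dt\ge\langle K_k^{-1}U_k,U_k\rangle,$$
with equality if $u=\tilde\chi_kU_k$ on this interval. With $\pi=S_kW_k$, direct expansion gives
$$\begin{aligned}&\langle K_k^{-1}U_k,U_k\rangle+\langle N_kW_{k+1},W_{k+1}\rangle-\langle S_kW_k,W_k\rangle\\&\qquad=|K_k^{-1/2}(U_k-K_k\pi)|^2+|N_k^{-1/2}(N_kW_{k+1}-\Lambda_k\pi)|^2.\end{aligned}\tag{4.5}$$
The right side vanishes if and only if
$$W_k=(2\varepsilon_k^2)^{-1}R_kW_{k+1},\qquad R_k:=S_k^{-1}(\Pi_k+\varepsilon_k\Pi_{k+1})(2I+O_k).\tag{4.6}$$

The increment $y_{t_k}-y_{t_{k+1}}$ is centered Gaussian with variance $1/\omega_k$, and it is independent of $\mathcal F_{t_{k+1}}$. Hence $\mathbb E[N_k\mid\mathcal F_{t_{k+1}}]=S_{k+1}$. Writing $q_k=\mathbb E\langle S_kW_k,W_k\rangle$, we deduce from (4.5) that
$$\mathbb E\int_{t_{k+1}}^{t_k}L\,dt\ge q_k-q_{k+1}.$$
Since $Z_0=0$, we have $W_k=\sum_{j\ge k}\Lambda_k\cdots\Lambda_{j-1}U_j$. Thus $q_k\le C\,\mathbb E\int_0^{t_k}|u|^2dt\to0$, while $q_1=\mathbb E|Z_1|^2$. It follows that $J\ge0$. If $J=0$, then a.s. $Z_1\ne0$ and (4.6) holds for every $k$.

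*Step 3: the value is zero.* Let $R_k^0=\Pi_k(2I+O_k)$. Then
$$R_k^0e_{k+1}=e^{i\omega_ky_{t_k}}e_k,\qquad R_k^0e_k=2e_k,$$
$$\|R_k\|\le4,\qquad\|R_k-R_k^0\|\le\delta_k:=3(\varepsilon_{k-1}+\varepsilon_k).$$
Fix $n$, and let $\rho_n=\prod_{k<n}2\varepsilon_k^2$. Use the control $u=\sum_k\tilde\chi_kU_k$, where $U_k=0$ for $k>n$, $U_n=\rho_ne_n$, and $U_k$ is chosen to satisfy (4.6) for $k<n$. This control is adapted, and $Z_1=R_1\cdots R_{n-1}e_n$. The vector $R_1^0\cdots R^0_{n-1}e_n$ has norm one, so a telescoping sum gives
$$\big||Z_1|-1\big|\le\sum_k4^{k-1}\delta_k<\tfrac12.$$
Therefore $J\le2\rho_n^2\to0$. The value is zero, and it is attained by a weak control by Theorem 4.3(i).

*Step 4: no adapted control attains the value.* Suppose that $J=0$ for a control adapted to $\mathcal F_t=\mathcal G\vee\mathcal F_t^B$. By Step 2, every $W_k$ is nonzero. Write
$$\widehat W_k=W_k/|W_k|=\beta_ke_k+\beta_k'e_{k+1}.$$
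By (4.6), $\widehat W_k$ is the normalization of $R_k\widehat W_{k+1}$. The latter vector lies within $\delta_k$ of $b_ke_k$, where
$$b_k=e^{i\omega_ky_{t_k}}\beta_{k+1}+2\beta'_{k+1}.$$
Given $\mathcal F_{t_{k+1}}$, the angle $\omega_ky_{t_k}$ modulo $2\pi$ has a density bounded uniformly in $k$. Also, $\max(|\beta_{k+1}|,2|\beta'_{k+1}|)\ge\frac12$. Hence $\mathbb P(|b_k|\le\delta)\le C\delta$ for all $\delta>0$. If $|b_k|>2\sqrt{\delta_k}$, then $|\beta'_k|\le\sqrt{\delta_k}$. Consequently,
$$\mathbb E|\beta'_k|\le C\sqrt{\delta_k}.\tag{4.7}$$

The norm of $R_k\widehat W_{k+1}$ differs from one by at most $\delta_k+3|\beta'_{k+1}|$. Therefore
$$|\beta_k-e^{i\omega_ky_{t_k}}\beta_{k+1}|\le2\delta_k+5|\beta'_{k+1}|.$$
Put $\Theta_{k,n}=\sum_{j=k}^n\omega_jy_{t_j}$. Iterating and using (4.7), we obtain
$$\mathbb E|\beta_k-e^{i\Theta_{k,n}}\beta_{n+1}|\le C\sum_{j\ge k}\sqrt{\delta_j},\qquad n\ge k.\tag{4.8}$$

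Let $\mathcal H_n=\mathcal G\vee\sigma(B_t-B_{t_n}:t\ge t_n)$. The increment $y_{t_n}-y_{t_{n+1}}$ is independent of $\mathcal H_n\vee\mathcal F_{t_{n+1}}$, and it enters $\Theta_{k,n}$ with coefficient at least $\omega_n$. The rest of $\Theta_{k,n}$, as well as $\beta_{n+1}$, is measurable with respect to that $\sigma$-field. Thus
$$\big|\mathbb E[e^{i\Theta_{k,n}}\beta_{n+1}\mid\mathcal H_n]\big|\le\varepsilon_n.$$
The $\sigma$-fields $\mathcal H_n$ increase to $\mathcal G\vee\mathcal F_1^B$, so $\mathbb E[\beta_k\mid\mathcal H_n]\to\beta_k$ in $L^1$. By (4.8), $\mathbb E|\beta_k|\le C\sum_{j\ge k}\sqrt{\delta_j}$. For large $k$, this and (4.7) contradict $|\beta_k|+|\beta_k'|\ge1$. ∎

## 5 Conclusion

For linear systems with additive noise that satisfy Assumptions 2.3 and 2.4, a one-sided bound on the running cost under Gaussian convolution prevents optimal trajectories from branching at interior times. When $\partial^2_{uu}L=I$ and the initial entropy is finite, every optimal control is a strong feedback. This extends the existence and uniqueness of transport maps to singular mean-field costs and to noise of any rank. Examples with smooth data show that strong optimal controls can fail to exist from a deterministic initial state.

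Linearity is used to turn an independent perturbation of the state into a convolution of its law. We have therefore not treated the state-dependent or controlled diffusion coefficients allowed in [12]. We also do not know whether, for general $F$, finite entropy can be weakened to absolute continuity.
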